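# Which Welfare Objectives Can Be Learned for Free from Decentralized Learning Agents?

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who watches many self-interested bandit learners can find the arm with the best average reward without paying for exploration. We ask whether this remains true when she cares about inequality and ranks arms by the population average of $f(\text{mean reward})$. For Bernoulli arms with means at most $p$ and a large population of unknown consistent learners, we determine the accuracy available for free after $T$ rounds. It is governed by one planar domain,
$$\Omega=\{z\in\mathbb C:\ |z|<p,\ \sqrt{p|z|}+\sqrt{(1-p)|1-z|}<1\}.$$
For analytic $f$, the accuracy is polynomial in $T$, and the best exponent is a harmonic measure in $\Omega$. If $f$ has a kink, the accuracy is $(c_f+o(1))/\log T$, where $c_f$ is given by Bernstein's constant and the Riemann map of $\Omega$. Free identification then needs a horizon exponential in the inverse welfare gap. For smaller gaps, the agents' own exploration reduces the principal's payments by at most logarithmic factors.

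## 1 Introduction

In incentivized exploration for multi-armed bandits (MAB), a principal needs information about arms that only self-interested agents can pull, and she pays them for it (Frazier et al., 2014). Shi, Xu, Xiong and Shen (2021) showed that the payments can vanish when the agents are long-term learners. Such an agent tries every arm logarithmically often for her own sake. With enough agents, these pulls identify the arm with the largest average reward.

That conclusion concerns one objective, the average. A principal may instead want a product that leaves few users badly served, or one that maximizes Nash welfare. These objectives depend on the shape of the population. The shape must be recovered from short records, whose lengths the agents chose in response to their rewards. This raises the question studied here: *which objectives are free, and to what accuracy?*

We answer it for additive welfare objectives, assuming about the agents only a regret guarantee with parameter $R$. Let $\Lambda=T/R$. For an analytic welfare function $f$, the error decays as a power of $\Lambda$, and we find the best exponent. Polynomial decay is impossible if $f$ fails to be analytic at even one interior point. For a piecewise smooth $f$ with a kink, the error is of order $1/\log\Lambda$, and we find the leading constant.

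The analysis has three components.

- An estimator built from indicators that an agent's success count lies on a lattice path. It tolerates every way in which a low-regret learner can abandon an arm.
- A reduction from the principal's problem to approximately unbiased estimation under unknown stopping rules.
- A converse showing that the expectation of any such estimator has a controlled analytic continuation to $\Omega$. The first component estimates functions holomorphic on this same domain, which is why the bounds match.

## 2 Related Works

**Incentivized exploration.** Frazier et al. (2014) pay myopic agents, and Chen et al. (2018) show that heterogeneous preferences supply some exploration for free. Our model follows Shi et al. (2021), whose objective is linear. For local gaps of constant order, their bounds give zero cost when the global gap is at least of order $\sqrt{\log\log T/\log T}$.

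**Learning from bandit learners.** Guo et al. (2022) and Petriconi et al. (2026) infer gaps or beliefs from one learner's actions. Shin et al. (2019) and Wang et al. (2026) study the bias of adaptively collected sample means. We estimate a nonlinear functional of many learners whose algorithms are unknown.

**Populations of parameters.** The closest statistical results are those of Tian et al. (2017) and Vinayak et al. (2019). Given a *fixed* number $n$ of tosses from each of sufficiently many coins, they recover the distribution of biases to Wasserstein error $\Theta(1/n)$. Applying their moment method to each agent's first $c\log\Lambda$ pulls gives an $O(1/\log\Lambda)$ upper bound, and Lemma 3(a) uses this idea. It does not determine our constants or exponents. Their lower bounds do not transfer directly, because a consistent learner must sometimes sample an arm for very long.

**Techniques.** Polynomial approximation for nonsmooth functionals goes back to Lepski et al. (1999). Cai and Low (2011) found Bernstein's constant in a Gaussian minimax risk. The duality between bias and indistinguishable mixtures follows Polyanskiy and Wu (2019), who also use complex analysis. The proof of Theorem 1 follows the pattern of the Bernstein–Walsh theorem (Walsh, 1935). To our knowledge, the domain $\Omega$, the sharp rates, and the lower bounds for populations of learners are new.

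## 3 Welfare Objectives with Decentralized Learning Agents

### 3.1 Motivation

A company runs a trial and will keep one of $K$ products. If it wants to minimize the average shortfall below a quality target $t$, it maximizes the average of $\min\{x,t\}$, where $x$ is a user's mean reward. If it uses Nash welfare with baseline utility $c$, it maximizes the average of $\log(c+x)$. Both objectives are increasing, concave and Lipschitz. Yet they require very different trial lengths.

### 3.2 Agents and the Principal

Fix $K\ge2$, $p\in(0,1)$ and $\delta\in(0,1/4)$. There are $M$ agents. Arm $k$ gives agent $m$ independent Bernoulli rewards with mean $\mu_{k,m}\in[0,p]$. A cap $p<1$ is needed because an agent with a perfect arm has no reason to try another.

Each agent runs her own policy on her own history, with independent private randomization. Let $N_k$ be her number of pulls of arm $k$ in $T$ rounds. A policy is *$R$-consistent* if
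$$\mathbb E_\nu[N_k]\le \frac{R}{(\max_j\nu_j-\nu_k)^2}\qquad\text{for all }\nu\in[0,1]^K\text{ and all suboptimal }k.\tag{1}$$
UCB1 satisfies (1) with $R_0=8\log T+5$ (Auer et al., 2002, proof of Theorem 1). A population is *admissible* if its means lie in $[0,p]$ and its policies are $R$-consistent. The principal knows $p$ and $R$, but neither the means nor the policies.

### 3.3 Observation and Incentive Model

We use the two-phase structure of Shi et al. (2021). The principal first observes all actions and rewards for $T$ rounds. She may then adaptively buy further pulls from any agents at unit price. We assume that offers are accepted, and we do not limit the duration of this second phase.

### 3.4 Objectives

For a continuous $f:[0,p]\to\mathbb R$, the welfare of arm $k$ is
$$W_k=\frac1M\sum_{m=1}^M f(\mu_{k,m}).$$
The *free resolution* $\rho_T(f)$ is the infimum of the $\rho$ for which some estimator, using only the observing phase, satisfies
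$$\mathbb P\big[\max_k|\hat W_k-W_k|\le\rho\big]\ge1-\delta$$
on every admissible population.

The *welfare gap* is the difference between the two largest $W_k$. Let $\mathrm{Cost}_T(f,\Delta)$ be the smallest budget of paid pulls that identifies the best arm with probability at least $1-\delta$ on every admissible population with gap at least $\Delta$.

We let $T\to\infty$ with
$$M\ge T^2,\qquad \log M=o(R),\qquad \frac{\log R}{\log T}\to\psi\in[0,1),\qquad \Lambda:=T/R.\tag{2}$$
The case $\psi=0$ corresponds to consistency in the sense of Lai and Robbins (1985). For example, one may take $R=\log^2T$ and any polynomial $M\ge T^2$. Only the lower bounds use $\log M=o(R)$.

Throughout, $\|\cdot\|$ is the supremum norm on $[0,p]$. Constants $c,C>0$ may depend on any parameters fixed before $T\to\infty$.

## 4 A Mechanism for Free Exploration

### 4.1 The Domain

Define
$$B(z)=\sqrt{p|z|}+\sqrt{(1-p)|1-z|},\qquad \Omega=\{|z|<p,\ B(z)<1\},\qquad r=\frac{p}{(1+\sqrt{2-2p})^2}.$$
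On $[0,1]$, $B$ is the Bhattacharyya coefficient of two Bernoulli laws. The set $\Omega$ is a teardrop that contains $[0,p)$ and has its tip at $p$. For $w\in\partial\Omega$, put $\theta(w)=\sqrt{p|w|}\le p$.

Let $\Psi$ be the conformal map from the unit disc onto $\Omega$ with $\Psi(0)=0$ and $\Psi'(0)>0$. With $\Sigma_a=\{|\operatorname{Im}\zeta|<a\}$, set
$$\chi(\zeta)=\Psi\big(\tanh^2(\pi\zeta/4)\big),\qquad \zeta\in\Sigma_1.$$

**Lemma 1.**

(a) $\Omega$ is a Jordan domain with rectifiable boundary, and $\Omega\cap\mathbb R=(-r,p)$. On $\partial\Omega$ we have $B(w)=1$ and $r\le|w|\le p$.

(b) The even map $\chi$ extends continuously to $\overline{\Sigma_1}$, tends to $p$ uniformly as $|\operatorname{Re}\zeta|\to\infty$, and increases from $[0,\infty)$ onto $[0,p)$. Every even entire $G$ equals $G^\flat\circ\chi$ on $\overline{\Sigma_1}$, with $G^\flat$ holomorphic on $\Omega$ and continuous on $\overline\Omega\setminus\{p\}$.

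(c) If $w=\chi(\xi\pm i)$ with $\xi$ real, then $|w-p|+e^{-\pi|\xi|/2}\le C(p-\theta(w))$.

(d) $\chi'(\xi)\ge ce^{-\pi\xi}$ for real $\xi\ge1$.

The function $u$ defined by $u(\chi(\zeta))=|\operatorname{Im}\zeta|$ is harmonic on $\Omega\setminus[0,p)$. It equals $0$ on $[0,p)$ and $1$ on $\partial\Omega\setminus\{p\}$. Thus $u(z)$ is the probability that planar Brownian motion started at $z$ reaches $\partial\Omega$ before $[0,p]$.

### 4.2 The Lattice-Path Estimator

Fix an agent and an arm $k$. Regard the arm's rewards as an infinite sequence drawn in advance, and let $S_n$ be the sum of the first $n$. The principal sees $S_n$ exactly when $N_k\ge n$. Write $b_{n,s}(z)=\binom ns z^s(1-z)^{n-s}$.

For $w\in\partial\Omega$, let $s_n=\lfloor(n+1)\theta(w)\rfloor$. Put $a_n=1/w$ if $s_{n+1}=s_n+1$, and $a_n=1/(w-1)$ otherwise. For a function $F$ on $\overline\Omega$ and a cutoff $N$, define
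$$Y=\operatorname{Re}\frac1{2\pi i}\oint_{\partial\Omega}F(w)\sum_{n=0}^N\frac{a_n\,\mathbf 1\{N_k\ge n,\ S_n=s_n\}}{b_{n,s_n}(w)}\,dw.\tag{3}$$
The principal approximates $f$ by a holomorphic $F$ plus a polynomial $\sum_jc_jx^j$. She averages $Y+\sum_jc_j\mathbf 1\{N_k\ge j,\ S_j=j\}$ over the agents and selects the arm with the largest average.

The contour is chosen because $p|w|=\theta^2$ and $(1-p)|1-w|=(1-\theta)^2$ on it. Hence
$$b_{n,s}(p)\,|b_{n,s}(w)|=b_{n,s}(\theta(w))^2.\tag{4}$$
When $b_{n,s}(p)$ is small, the agent has strong evidence against the arm and may well abandon it. By (4), the weight $1/|b_{n,s}(w)|$ shrinks at just the rate needed to offset this.

## 5 Theoretical Analysis

### 5.1 Main Results

Define
$$\kappa(f)=\sup\{a\in(0,1]:\ f\circ\chi\text{ extends holomorphically from }\mathbb R\text{ to }\Sigma_a\},$$
with $\sup\emptyset=0$. Equivalently, $\kappa(f)$ is the largest level $a\le1$ such that $f$ extends holomorphically to $\{u<a\}$.

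**Theorem 1.** Let $f$ be continuous and nonconstant on $[0,p]$, and real-analytic near $p$. Under (2), $\rho_T(f)\ge c/\Lambda$ for large $T$, and
$$\limsup_{T\to\infty}\frac{\log\rho_T(f)}{\log\Lambda}=-\kappa(f).$$
In particular, the free resolution is polynomially small if and only if $f$ is real-analytic on $[0,p]$. The lower bounds hold without the assumption at $p$.

For the next result, let
$$\beta=\inf_\Phi\ \sup_{\xi\in\mathbb R}\big||\xi|-\Phi(\xi)\big|,\tag{5}$$
where $\Phi$ ranges over entire functions of exponential type at most $1$. Bernstein's limit theorem (see Lubinsky, 2007) states that $\beta=\lim_n nE_n$, where $E_n$ is the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $n$. Its value is $0.280169\ldots$ (Varga and Carpenter, 1987).

**Theorem 2.** Let $f$ be continuous, and $C^1$ on each closed piece of $[0,p]$ cut at points $t_1,\dots,t_J\in(0,p)$. Suppose $f'$ jumps at one or more of them. Define $\zeta_j>0$ by $\chi(\zeta_j)=t_j$. Under (2),
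$$\lim_{T\to\infty}\rho_T(f)\log\Lambda=c_f:=\frac\beta2\max_j|f'(t_j+)-f'(t_j-)|\,\chi'(\zeta_j).$$

These rates also determine when the principal must pay.

**Theorem 3.** $\mathrm{Cost}_T(f,\Delta)=0$ whenever $\Delta>2\rho_T(f)$. Under (2), the following hold for each fixed $\eta\in(0,1)$.

(a) Let $f$ be as in Theorem 1 and $\Delta=\Lambda^{-a}$ with $0<a\le1$. If $a<\kappa(f)$, the cost is zero for all large $T$. If $a>\kappa(f)$, it is at least $\Lambda^{2(a-\kappa(f))-\eta}$ for infinitely many $T$.

(b) Let $f$ be as in Theorem 2 and $T$ large. The cost is zero if $\Delta\ge(2+\eta)c_f/\log\Lambda$. If $1/\Lambda\le\Delta\le(1-\eta)c_f/\log\Lambda$, then
$$\frac{c}{\Delta^2\log^2\Lambda}\le\mathrm{Cost}_T(f,\Delta)\le\frac{C\log^2\Lambda}{\Delta^2}.$$
The upper bound is attained by a mechanism that discards all free observations.

None of these rates improves as $M$ grows within (2). The next three subsections state the lemmas behind the theorems. All proofs are in the appendices.

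### 5.2 Proof Step 1: What Can Be Estimated

The first lemma is a pathwise form of the change of measure of Lai and Robbins (1985).

**Lemma 2.** Let $1\le N\le T/2$ and $0\le s\le n\le N$. If arm $k$ of an admissible agent has mean $x$, then
$$\mathbb P[N_k<n,\ S_n=s]\le\frac{CN^2}{\Lambda}\,\frac{b_{n,s}(x)}{b_{n,s}(p)}.$$

Call $F$ *$\varepsilon$-estimable* if some statistic $Y$ of one agent's history satisfies $|Y|\le\varepsilon T$ and $|\mathbb EY-F(x)|\le\varepsilon$ for every admissible agent. Errors add when such functions are added. Since $M\ge T^2$, Hoeffding's inequality gives
$$\rho_T(f)\le\|f-F\|+C\varepsilon\qquad\text{for every $\varepsilon$-estimable }F.\tag{6}$$

**Lemma 3.**

(a) A real polynomial $P$ of degree at most $n$, where $1\le n\le T/2$, is $(C^n\|P\|/\Lambda)$-estimable.

(b) For each $\eta\in(0,1)$ there is an integer $d$ such that the following holds for large $T$. Let $F$ be holomorphic on $\Omega$, continuous on $\overline\Omega$ and real on $[0,p]$. If $|F(w)|\le H(p-\theta(w))^d$ on $\partial\Omega$, then $F$ is $(CH\Lambda^{\eta-1})$-estimable.

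### 5.3 Proof Step 2: From Learners to Stopping Rules

Fix $q\in(0,p)$. Let $X_1,X_2,\dots$ be independent Bernoulli variables, with mean $y$ under $\mathbb P_y$. Call a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ *safe* if
$$\mathbb P_y[\tau<\infty]\le\frac1{8\Lambda(y-q)^2}\qquad\text{for all }y\in(q,1].$$
Its *word* is $(X_1,\dots,X_{\tau\wedge T})$. Define the smallest achievable bias
$$\varepsilon_T(f,q)=\inf_g\ \sup_{x\in[0,p],\ \tau\text{ safe}}\big|\mathbb E_x\,g(X_1,\dots,X_{\tau\wedge T})-f(x)\big|,$$
where $g$ ranges over real functions on binary words of length at most $T$.

**Lemma 4.** Fix $q\in(0,p)$ and $\eta\in(0,1)$. Under (2), for large $T$:

(a) $\rho_T(f)\ge\varepsilon_T(f,q)-C/T$.

(b) If $1/\Lambda\le\Delta\le(1-\eta)\varepsilon_T(f,q)$, then $\mathrm{Cost}_T(f,\Delta)\ge(1-\eta)^2\varepsilon_T(f,q)^2/(4\Delta^2)$.

### 5.4 Proof Step 3: Small Bias Forces Analytic Continuation

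**Lemma 5.** For each compact $Q\subset\Omega$ there are $q\in(0,p)$ and $C$ with the following property. Whenever $\Lambda\ge1$ and $\varepsilon>\varepsilon_T(f,q)$, some real polynomial $F$ satisfies
$$\|F-f\|\le\varepsilon,\qquad \sup_{z\in Q}|F(z)-f(0)|\le C\varepsilon\Lambda.$$

Apart from boundary effects, Lemmas 3–5 say that accuracy $\varepsilon$ is free exactly when $f$ is within $\varepsilon$ of a function whose oscillation on $\Omega$ is about $\varepsilon\Lambda$. The map $\chi$ turns this into an approximation problem on a strip.

## 6 Examples

**Average reward.** For $f(x)=x$, or any nonconstant polynomial, Lemma 3(a) and Theorem 1 give $\rho_T(f)=\Theta(R/T)$.

**Nash welfare.** Let $f(x)=\log(c+x)$ with $c>0$. If $c\ge r$, then $f$ is holomorphic on $\Omega$ and $\kappa(f)=1$. If $c<r$, the first singularity is at $-c$, and
$$\kappa(f)=u(-c)=\frac4\pi\arctan\sqrt{-\Psi^{-1}(-c)}<1.$$
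For $p=1/2$ we have $r=1/8$. Nash welfare therefore has the same exponent as the average exactly when the baseline utility is at least $1/8$.

**Shortfall below a target.** For $f(x)=\min\{x,t\}$ with $t=\chi(\zeta)$ and $\zeta>0$, we have $c_f=\beta\chi'(\zeta)/2$. When $\psi=0$, accuracy $\rho$ requires the horizon $T=\exp((c_f+o(1))/\rho)$.

## 7 Discussions and Future Works

**Known algorithms.** The lower bounds take the worst case over policies, and they allow an agent's policy to be correlated with her tastes. Every policy used satisfies (1) on all instances. A principal who knows the agents' algorithm may do better.

**Other population sizes.** We do not determine the resolution for $M<T^2$, or when $\log M$ is comparable to $R$ or larger. In the latter regime, rare agents who misjudge their favorite arm may supply extra information.

**Payments.** The identification threshold in Theorem 3(b) is located within a factor of two. We do not prove a matching upper bound on the cost in Theorem 3(a).

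## 8 Conclusions

Free exploration by learning agents extends beyond the average, but its value depends strongly on the objective. Analytic objectives are learned to polynomial accuracy, and a single kink reduces the accuracy to order $1/\log T$. In both cases the sharp answer is determined by the conformal geometry of $\Omega$.

## Appendix A: Proof of Lemma 1

(a) On a circle $|z|=a>0$, $B$ is strictly increasing in $|\arg z|\in[0,\pi]$. Cauchy–Schwarz gives $B(a)<1$ for $0\le a<p$, and $B(p)=1$. Also, $B(-a)$ increases with $a$ and equals $1$ at $a=r$.

Hence $\{|z|\le p,\ B(z)=1\}$ is a Jordan curve. It consists of $-r$, $p$, and one conjugate pair of points for each modulus in $(r,p)$. The bounded open set $\Omega$ avoids this curve and has its boundary on it, so $\Omega$ is its interior.

On the curve, $|w|=\theta^2/p$ and $|1-w|=(1-\theta)^2/(1-p)$. Thus $\operatorname{Re}w$ and $(\operatorname{Im}w)^2$ are polynomials in $\theta$. Both coordinates are piecewise monotone, so the curve is rectifiable.

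(b) By Carathéodory's theorem, $\Psi$ extends to a homeomorphism of the closures. By symmetry it increases from $[-1,1]$ onto $[-r,p]$. The odd map $\tanh(\pi\zeta/4)$ takes $\Sigma_1$ conformally onto the disc, and $\overline{\Sigma_1}$ homeomorphically onto the closed disc minus $\{\pm1\}$. An even holomorphic function on the disc is a holomorphic function of the square of its argument. These facts give (b).

(c) The expression
$$|w-p|^2=(1-p)|w|^2+p|1-w|^2-p(1-p)$$
is a polynomial in $\theta$ with a double zero at $\theta=p$. So the boundary arc from $\bar w$ to $w$ through $p$ lies within distance $h=C(p-\theta(w))$ of $p$.

The harmonic function $4h\operatorname{Re}(p+h-z)^{-1}$ is positive on $\overline\Omega$ and at least $1$ on this arc. The harmonic measure of the arc from $0$, which is $|\arg\Psi^{-1}(w)|/\pi$, is therefore at most $4h/p$. Finally,
$$|\arg\Psi^{-1}(w)|\ge|1-\Psi^{-1}(w)|=|\cosh(\pi(\xi\pm i)/4)|^{-2}\ge e^{-\pi|\xi|/2}.$$

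(d) Put $v=\tanh^2(\pi\xi/4)$. Koebe's distortion theorem gives $\Psi'(v)\ge\Psi'(0)(1-v)/8$. For $\xi\ge1$ we have $dv/d\xi\ge c(1-v)$ and $1-v\ge e^{-\pi\xi/2}$. ∎

## Appendix B: Proof of Lemma 2

Change the mean of arm $k$ to $y=p+(1-p)/(2N)$, and call the new law $\mathbb P'$. Every other arm now has gap at least $y-p$. By (1) and Markov's inequality,
$$\mathbb P'[N_k<T/2]\le\frac{2KR}{T(y-p)^2}\le\frac{CN^2}\Lambda.$$
The event $\{N_k<n,\ S_n=s\}$ depends on arm $k$ only through its first $n$ rewards. Its $\mathbb P$-probability is therefore $b_{n,s}(x)/b_{n,s}(y)$ times its $\mathbb P'$-probability. To finish, note that
$$b_{n,s}(y)\ge\big(1-\tfrac1{2N}\big)^Nb_{n,s}(p)\ge\tfrac12\,b_{n,s}(p).\qquad∎$$

## Appendix C: Proof of Lemma 3

(a) Write $P=\sum_jc_jx^j$. Bernstein's growth lemma for polynomials gives $|P|\le C^n\|P\|$ on the unit circle. By Cauchy's estimates, $\sum_j|c_j|\le C^n\|P\|$ with a larger $C$. Use the statistic $\sum_jc_j\mathbf 1\{N_k\ge j,\ S_j=j\}$. Since $\mathbb P[S_j=j]=x^j$ and $x\le p$, Lemma 2 bounds its bias by $Cn^2\Lambda^{-1}\sum_j|c_j|$.

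(b) Take $N=\lceil\Lambda^{\eta/5}\rceil$ and an integer $d\ge6+10/\eta$. We use the statistic (3).

Fix $w\in\partial\Omega\setminus\{p\}$ and write $\theta=\theta(w)$. The index $s_n$ is a mode of $\mathrm{Bin}(n,\theta)$, so $b_{n,s_n}(\theta)\ge1/(n+1)$. Since $s_n\le n\theta+1$, Hoeffding's inequality gives $b_{n,s_n}(p)\le e^{4-2n(p-\theta)^2}$. By (4),
$$\frac1{|b_{n,s_n}(w)|}\le(n+1)^2\,b_{n,s_n}(p)\le e^4(n+1)^2e^{-2n(p-\theta)^2}.\tag{7}$$

For $x\in[0,p]$, put $v_n=b_{n,s_n}(x)/b_{n,s_n}(w)$. Then $v_0=1$, and $v_n\to0$ by (7). Passing from $v_n$ to $v_{n+1}$ multiplies by $x/w$ or by $(1-x)/(1-w)$. In both cases $v_n-v_{n+1}=(w-x)a_nv_n$. Telescoping gives a Newton series for the Cauchy kernel:
$$\frac1{w-x}=\sum_{n\ge0}a_n\frac{b_{n,s_n}(x)}{b_{n,s_n}(w)}.$$

We have $|a_n|\le C$ by Lemma 1(a). Thus (7) and the hypothesis on $F$ give
$$\Big|\frac{F(w)\,a_n}{b_{n,s_n}(w)}\Big|\le CH(n+1)^{2-d/2},\tag{8}$$
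which is summable. Hence $|Y|\le CH$. Cauchy's formula gives, for $x\in[0,p)$,
$$F(x)=\sum_{n\ge0}\frac1{2\pi i}\oint_{\partial\Omega}F(w)\,\frac{a_n\,\mathbb P[S_n=s_n]}{b_{n,s_n}(w)}\,dw.$$
The series converges uniformly on $[0,p]$, so the identity also holds at $x=p$.

There are two differences between this series and $\mathbb EY$. First, $Y$ omits the terms with $n>N$. By (8), these total at most $CHN^{3-d/2}\le CH/\Lambda$. Second, $Y$ omits the events $\{N_k<n,\ S_n=s_n\}$. By Lemma 2 and the first inequality in (7), these contribute at most
$$CH\sum_{n\le N}\frac{N^2(n+1)^2}{\Lambda}\le CH\Lambda^{\eta-1}.\qquad∎$$

## Appendix D: Proof of Lemma 4

**Every safe rule gives a consistent policy.** Given a safe $\tau$, define a policy in three stages.

1. Pull arm 2 for $n_0=\lfloor R/4\rfloor$ rounds. Say that the *check passes* if the sample mean exceeds $(p+q)/2$.
2. Start UCB1 afresh on all arms. If the check passed, leave this stage once arm 1 has been pulled $\tau$ times, where $\tau$ is applied to the rewards of arm 1.
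3. Start UCB1 afresh on arms $2,\dots,K$.

Let $\gamma=e^{-n_0(p-q)^2/2}$. By (2), $\gamma\le1/(MT)$ for large $T$, and $R_0=o(R)$.

Consider any $\nu\in[0,1]^K$ and an arm $k$ with gap $\Delta_k>0$. The first two stages contribute at most $(R/4+R_0)/\Delta_k^2$ expected pulls. The third stage matters only for $k\ge2$. If $\max_{j\ge2}\nu_j-\nu_k\ge\Delta_k/2$, it contributes at most $4R_0/\Delta_k^2$. Otherwise $\nu_1>\nu_2+\Delta_k/2$, and there are two cases.

- If $\nu_2\le q$, the check passes with probability at most $\gamma$. The third stage contributes at most $T\gamma\le1$.
- If $\nu_2>q$, then $\nu_1-q>\Delta_k/2$. By safety, the third stage contributes at most $T/(2\Lambda\Delta_k^2)=R/(2\Delta_k^2)$.

So the policy satisfies (1) for large $T$.

When $\nu_2=p$, the check fails with probability at most $\gamma$, independently of the word. Given that it passes, the entire history can be simulated from the word and $\nu_2,\dots,\nu_K$. Use the letters as the rewards of arm 1, and drop that arm when they run out.

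**Two mixtures with the same law of words.** We may assume $\varepsilon_T:=\varepsilon_T(f,q)>0$. Let $0<\varepsilon<\varepsilon_T$. Consider finitely supported signed measures $\Pi$ on pairs $(x,\tau)$, with the $\ell^1$ norm. Let $\mathcal P$ send $\Pi$ to the induced signed measure on the finite set of words.

Suppose $\Pi f\le\varepsilon\|\Pi\|_1$ on $\ker\mathcal P$. By Hahn–Banach, there is a function $e(x,\tau)$ with $|e|\le\varepsilon$ such that $f-e$ annihilates $\ker\mathcal P$. Then $f-e$ is the expectation of some function $g$ of the word. This contradicts $\varepsilon<\varepsilon_T$.

Hence some $\Pi\in\ker\mathcal P$ has $\|\Pi\|_1=2$ and $\Pi f>2\varepsilon$. Its total mass is zero. Its positive and negative parts $\Pi_1,\Pi_0$ are therefore probability measures with the same law of words, and
$$D:=\Pi_1f-\Pi_0f>2\varepsilon.$$

**Part (a).** Under hypothesis $i\in\{0,1\}$, draw each agent's $(x,\tau)$ independently from $\Pi_i$. Give her the means $(x,p,\dots,p)$ and the policy above. Every resulting population is admissible.

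The two laws of the observations are within total variation $M\gamma\le1/T$. By Chebyshev's inequality, $|W_1-\Pi_if|\le C/T$ with probability at least $0.9$. Suppose an estimator had accuracy $\rho<D/2-C/T$. Then the two disjoint events $\{|\hat W_1-\Pi_if|\le\rho+C/T\}$ would each have probability at least $0.65$ under the corresponding hypothesis. This is impossible for large $T$. Now let $\varepsilon\uparrow\varepsilon_T$.

**Part (b).** Choose the mixtures with $D>(2-\eta)\varepsilon_T$, and put $\lambda=\Delta/((1-\eta)\varepsilon_T)\le1$. Let $x_0$ minimize $f$.

Form two groups of $\lfloor M/2\rfloor$ agents. The first has means $(x,p,x_0,\dots,x_0)$ and the policies above. The second has the roles of arms 1 and 2 exchanged. A leftover agent has all means $x_0$ and runs UCB1.

Each agent in the groups independently receives a binary label $i$ and draws $(x,\tau)$ from $\Pi_i$. Under hypothesis $\pm$, label 1 has probability $(1\pm\lambda)/2$ in the first group and $(1\mp\lambda)/2$ in the second. Then, for large $T$,
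$$\pm\,\mathbb E[W_1-W_2]=\frac{\lfloor M/2\rfloor}M\lambda D\ge(1+\eta/4)\Delta.$$
The fluctuations of $W_1-W_2$ are $O(1/T)=o(\Delta)$, and all other arms have welfare $\min f$. So with probability $1-o(1)$ the gap is at least $\Delta$, and the best arm reveals the hypothesis.

Condition on all checks passing, which has probability $1-o(1)$. The words, and hence the free observations, are independent of the labels. Reveal an agent's label the first time the principal pays her. Given her label and word, her parameters have the same law under both hypotheses.

A mechanism with budget $n$ can therefore be simulated from $n$ independent coins of bias $(1\pm\lambda)/2$. The two laws of these coins have Hellinger affinity $(1-\lambda^2)^{n/2}$, so their total variation distance is at most $\lambda\sqrt n$. Correctness requires $\lambda\sqrt n\ge1-2\delta-o(1)\ge1/2$. Thus $n\ge1/(4\lambda^2)$. ∎

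## Appendix E: Proof of Lemma 5

We may assume $0\in Q$. The value of $q$ is chosen at the end and depends only on $Q$ and $p$. Let $g$ have bias at most $\varepsilon$ for all safe rules and all $x\in[0,p]$. Write $g_n=g(X_1,\dots,X_n)$ and $S_n=X_1+\dots+X_n$.

**A reference rule.** Let $\mathrm{kl}$ denote the Bernoulli divergence. Put $I_q(\theta)=\mathrm{kl}(\theta,q)\mathbf 1\{\theta<q\}$ and $L_{n,s}=nI_q(s/n)$, with $L_{0,0}=0$.

For $\theta\le q<y$ we have $\mathrm{kl}(\theta,y)\ge\mathrm{kl}(\theta,q)+\mathrm{kl}(q,y)$. The Chernoff and Pinsker inequalities then give
$$\mathbb P_y[S_n\le s]\le e^{-L_{n,s}-2n(y-q)^2}\qquad(s<qn).$$
In particular, $\mathbb P_y[S_n=s]\le e^{-L_{n,s}}$ for all $s$. Let $\tau_0=\inf\{n:L_{n,S_n}\ge\log(8\Lambda)\}$. A union bound gives
$$\mathbb P_y[\tau_0<\infty]\le\frac1{8\Lambda}\sum_{n\ge1}e^{-2n(y-q)^2}\le\frac1{16\Lambda(y-q)^2}.$$
So $\tau_0$ is safe with half of the allowance to spare.

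The polynomial $F(x)=\mathbb E_x\,g_{\tau_0\wedge T}$ therefore satisfies $\|F-f\|\le\varepsilon$. With $A_{n,s}=\{\tau_0>n,\ S_n=s\}$, it decomposes as
$$F=g_0+\sum_{n<T}\sum_{s\le n}D_{n,s},\qquad D_{n,s}(x)=\mathbb E_x[(g_{n+1}-g_n)\mathbf 1_{A_{n,s}}].$$

**Each term is small on $[0,p]$.** If $A_{n,s}$ is nonempty, then $\gamma=e^{L_{n,s}}/(16\Lambda)\le1/2$. Toss an independent coin with heads probability $\gamma$. For $j\in\{0,1\}$, consider the rule that stops at $n+j$ if $A_{n,s}$ occurs and the coin shows heads, and at $\tau_0$ otherwise.

Under $\mathbb P_y$ with $y>q$, this adds at most $\gamma e^{-L_{n,s}}=1/(16\Lambda)$ to the probability of stopping. So both rules are safe. Their expectations of $g$ differ by $\gamma D_{n,s}(x)$, and each is within $\varepsilon$ of $f(x)$. Therefore
$$\|D_{n,s}\|\le32\,\varepsilon\Lambda e^{-L_{n,s}}.\tag{9}$$

**Each term is small on $Q$.** We have $D_{n,s}=h\ell$, where $h(z)=z^s(1-z)^{n-s}$ and $\ell$ is affine. For $n=0$, (9) gives $|D_{0,0}|\le C\varepsilon\Lambda$ on $Q$.

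For $n\ge1$, put $\theta=s/n$. The maximum of $h$ on $[0,p]$ is at $\hat x=\min\{\theta,p\}$. Markov's polynomial inequality gives $\|h'\|\le2n^2h(\hat x)/p$. So $h\ge h(\hat x)/2$ on a subinterval of length $p/(4n^2)$. Bounding $\ell$ there by (9) and extrapolating, we get for $|z|\le1$
$$|D_{n,s}(z)|\le Cn^2\varepsilon\Lambda\,\Gamma_q(\theta,z)^n,\qquad \Gamma_q(\theta,z)=e^{-I_q(\theta)}\frac{|z|^\theta|1-z|^{1-\theta}}{\hat x^\theta(1-\hat x)^{1-\theta}}.$$

First replace $q$ by $p$. For $\theta\le p$, the weighted AM–GM inequality gives
$$\Gamma_p(\theta,z)=\left[\Big(\frac{\sqrt{p|z|}}{\theta}\Big)^{\theta}\Big(\frac{\sqrt{(1-p)|1-z|}}{1-\theta}\Big)^{1-\theta}\right]^2\le B(z)^2,$$
where the first factor is $1$ at $\theta=0$. For $\theta\ge p$, $\Gamma_p(\theta,z)$ is a weighted geometric mean of its values at $\theta=p$ and $\theta=1$. It is thus at most $\max\{B(z)^2,|z|/p\}$.

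Hence $\sup\Gamma_p<1$ on $[0,1]\times Q$. Since $I_q\to I_p$ uniformly as $q\uparrow p$, we can fix $q<p$ with $\sup\Gamma_q<1$ there. Summing over $n$ and $s$ gives $|F-g_0|\le C\varepsilon\Lambda$ on $Q$. Since $0\in Q$ and $|F(0)-f(0)|\le\varepsilon$, the lemma follows. ∎

## Appendix F: Proof of Theorem 1

**Upper bound.** If $\kappa(f)=0$, use $\rho_T(f)\le\|f\|$. Otherwise fix $0<a<\kappa(f)$ and $\eta\in(0,1)$, and take $d$ from Lemma 3(b). Write
$$f(x)=P(x)+(x-p)^df_d(x),$$
where $P$ is the Taylor polynomial of degree $d-1$ at $p$.

Since $\chi\ne p$ on $\Sigma_1$, the even function $\varphi=f_d\circ\chi$ extends holomorphically to $\Sigma_{\kappa(f)}$. It is bounded on $\overline{\Sigma_a}$, because $f_d$ is analytic near $p$ and $\chi\to p$ at both ends of the strip.

With $\sigma=\log\Lambda$, define the even entire function
$$G(\zeta)=\int_{\mathbb R}\varphi(\xi)\,e^{-(\xi-\zeta)^2}\,\frac{\sin\sigma(\xi-\zeta)}{\pi(\xi-\zeta)}\,d\xi.$$
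For real $\zeta$, move the line of integration to $\operatorname{Im}\xi=-a$ and split the sine into two exponentials. Then move the term containing $e^{i\sigma(\xi-\zeta)}$ to $\operatorname{Im}\xi=a$. The residue contributes $\varphi(\zeta)$, and both remaining integrals are $O(e^{-a\sigma})$. So $|G-\varphi|\le C\Lambda^{-a}$ on $\mathbb R$.

For $\zeta\in\overline{\Sigma_1}$, integrate along $\operatorname{Im}\xi=a\operatorname{Im}\zeta$ and use $|\sin(\sigma v)/v|\le\sigma e^{\sigma|\operatorname{Im}v|}$. This gives $|G(\zeta)|\le C\sigma\Lambda^{1-a}$.

By Lemma 1(b,c), $F(z)=(z-p)^dG^\flat(z)$ satisfies the hypotheses of Lemma 3(b) with $H=C\sigma\Lambda^{1-a}$. Also $\|f-P-F\|\le C\Lambda^{-a}$. Lemma 3 and (6) give $\rho_T(f)\le C\sigma\Lambda^{\eta-a}$. Let $a\uparrow\kappa(f)$ and $\eta\downarrow0$.

**A two-constants estimate.** For $A>1$, let $\mathcal R_A=\{|\operatorname{Re}\zeta|\le A,\ |\operatorname{Im}\zeta|\le1-1/A\}$. In its upper half, let $\omega_A$ be the harmonic measure of the three nonreal sides. Suppose $V$ is holomorphic near this upper half, with $|V|\le H$ on the real side and $|V|\le H\Lambda$ throughout. The maximum principle gives
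$$|V(\zeta)|\le H\Lambda^{\omega_A(\zeta)}.\tag{10}$$
Comparing boundary values also gives
$$\Big|\omega_A(\xi+iy)-\frac y{1-1/A}\Big|\le\frac{\cosh\xi\,\cos y}{\cos1\,\cosh A}.$$
So the odd harmonic extension of $\omega_A$ converges to $\operatorname{Im}\zeta$ as $A\to\infty$. The convergence is locally uniform on $\Sigma_1$, and hence holds for derivatives too.

**Lower bound.** Pick $x<p$ with $f(x)\ne f(0)$. Lemma 5 with $Q=\{0,x\}$ gives $\varepsilon_T(f,q)\ge c/\Lambda$. Since $1/T=o(1/\Lambda)$, Lemma 4(a) gives $\rho_T(f)\ge c/\Lambda$ with a smaller $c$. This settles the case $\kappa(f)=1$. For $\kappa(f)<1$, Lemma 4(a) reduces the theorem to the following claim.

*Claim 1. If $\kappa(f)<a<1$, there is $q$ such that $\varepsilon_T(f,q)\ge\Lambda^{-a}$ for infinitely many $T$.*

Suppose not. Fix a closed rectangle $\mathcal K\subset\Sigma_a$, centered at $0$ with sides parallel to the axes. Choose $A$ and $a'<a$ such that $\mathcal K\subset\mathcal R_A$ and $|\omega_A|\le a'$ on $\mathcal K$.

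Apply Lemma 5 with $Q=\chi(\mathcal R_A)$, $T=2^j$ and $\varepsilon=\Lambda_j^{-a}$, where $\Lambda_j=2^{(1-\psi+o(1))j}$ is the corresponding value of $\Lambda$. For all large $j$ this gives a polynomial $F_j$. Put $G_j=F_j\circ\chi$.

Then $|G_{j+1}-G_j|$ is at most $\Lambda_j^{-a+o(1)}$ on $\mathbb R$ and at most $\Lambda_j^{1-a+o(1)}$ on $\mathcal R_A$. By (10) and reflection, it is at most $\Lambda_j^{a'-a+o(1)}$ on $\mathcal K$. This is summable, so $G_j$ converges uniformly on $\mathcal K$. The limit extends $f\circ\chi$ holomorphically to the interior of $\mathcal K$. Since $\mathcal K$ was arbitrary, $\kappa(f)\ge a$, a contradiction.

**Analyticity.** If $\kappa(f)>0$, then $f\circ\chi$ is even and holomorphic near $\mathbb R$. So $f$ is analytic on $[0,p)$, and at $p$ by assumption. Conversely, suppose $f$ is holomorphic on a neighborhood of $[0,p]$. By the uniform continuity of $\chi$, this neighborhood contains $\chi(\Sigma_a)$ for small $a$. Hence $\kappa(f)>0$. ∎

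## Appendix G: Proof of Theorem 2

Put $\alpha_j=\frac12\big(f'(t_j+)-f'(t_j-)\big)\chi'(\zeta_j)$, so that $c_f=\beta\max_j|\alpha_j|$.

**Upper bound.** Fix $\eta\in(0,1/2)$. Choose $\Phi$ in (5), real on $\mathbb R$, with error at most $\beta+\eta$. The Phragmén–Lindelöf principle, applied to $(\Phi(\zeta)-\Phi(0))/\zeta$, gives $|\Phi(\zeta)|\le C(1+|\zeta|)e^{|\operatorname{Im}\zeta|}$.

With $\sigma=(1-2\eta)\log\Lambda$ and a large constant $A$, define
$$\varphi_0(\xi)=\sum_{j,\pm}\alpha_j\,e^{-A(\pm\xi-\zeta_j)^2}\,|{\pm\xi}-\zeta_j|,\qquad G(\zeta)=\sum_{j,\pm}\alpha_j\,e^{-A(\pm\zeta-\zeta_j)^2}\,\frac{\Phi(\sigma(\pm\zeta-\zeta_j))}\sigma.$$
Both functions are even, and $G$ is entire. The points $\pm\zeta_j$ are distinct, so for large $A$,
$$\sup_{\mathbb R}|G-\varphi_0|\le(\beta+\eta)\big(\max_j|\alpha_j|+\eta\big)/\sigma.\tag{11}$$

On $\overline{\Sigma_1}$ we have $|G(\zeta)|\le C\Lambda^{1-2\eta}e^{-A(\operatorname{Re}\zeta)^2/2}$. Set $G^\flat(p)=0$. By Lemma 1(b,c), $G^\flat$ satisfies the hypotheses of Lemma 3(b) with $H=C\Lambda^{1-2\eta}$. It is therefore $C\Lambda^{-\eta}$-estimable.

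Define $f_0$ by $f_0\circ\chi=\varphi_0$ and $f_0(p)=0$. Then $f-f_0\in C^1[0,p]$, for three reasons.

- At each $t_j$, the jump of $f_0'$ is $2\alpha_j/\chi'(\zeta_j)$, which equals the jump of $f'$.
- Near $0$, $\varphi_0$ is even and analytic, so $f_0$ is analytic.
- As $\xi\to\infty$, $f_0'(\chi(\xi))=\varphi_0'(\xi)/\chi'(\xi)\to0$ by Lemma 1(d).

Jackson's theorem gives polynomials $P_n$ of degree at most $n$ with $\|f-f_0-P_n\|=o(1/n)$. Take $n=\lfloor c\log\Lambda\rfloor$ with $c$ small. By Lemma 3(a), $P_n$ is $C\Lambda^{-1/2}$-estimable. Now apply (6) to $G^\flat+P_n$, use (11), and let $\eta\downarrow0$. This gives $\limsup\rho_T(f)\log\Lambda\le c_f$.

**Lower bound.** By Lemma 4(a), it suffices to prove the following claim.

*Claim 2. If $0<\gamma<c_f$, there is $q$ such that $\varepsilon_T(f,q)\ge\gamma/\log\Lambda$ for all large $T$.*

Let $j$ maximize $|\alpha_j|$. By Appendix F, $\vartheta:=\partial_y\omega_A(0)\to1$ as $A\to\infty$. Fix $A$ with $0<\vartheta<c_f/\gamma$. Take $q$ from Lemma 5 for $Q=\chi(\zeta_j+\mathcal R_A)$.

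Suppose the claim fails for this $q$ along a sequence of $T$. Put $\sigma=\log\Lambda$, and let $F_T$ be the polynomial from Lemma 5 with $\varepsilon=\gamma/\sigma$. Rescale it around the kink:
$$U_T(\xi)=\sigma\big[F_T(\chi(\zeta_j+\xi/\sigma))-f(t_j)\big],\qquad\xi\in\sigma\mathcal R_A.$$
Since $f\circ\chi$ is locally Lipschitz, $|U_T(\xi)|\le\gamma+C|\xi|$ for real $\xi$ in this rectangle. Throughout the rectangle, $|U_T|\le C\Lambda$. Applying (10) to $U_T(\xi)/(\xi+i)$ gives
$$|U_T(\xi)|\le C|\xi+i|\,e^{\sigma\omega_A(\xi/\sigma)}\qquad(\operatorname{Im}\xi\ge0).$$
The reflected bound holds in the lower half. Moreover, $\sigma\omega_A(\xi/\sigma)\to\vartheta\operatorname{Im}\xi$ locally uniformly. By Montel's theorem, a subsequence of $U_T$ converges to an entire function $U$ of exponential type at most $\vartheta$.

For real $\xi$,
$$\sigma\big[f(\chi(\zeta_j+\xi/\sigma))-f(t_j)\big]\to v\xi+\alpha_j|\xi|$$
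for a constant $v$. Hence $\big|U(\xi)-v\xi-\alpha_j|\xi|\big|\le\gamma$ on $\mathbb R$. The function $\Phi(\xi)=(\vartheta U(\xi/\vartheta)-v\xi)/\alpha_j$ has type at most $1$. It approximates $|\xi|$ within $\vartheta\gamma/|\alpha_j|<\beta$, which contradicts (5). ∎

## Appendix H: Proof of Theorem 3

If $\Delta>2\rho_T(f)$, the principal estimates every $W_k$ to error less than $\Delta/2$ and picks the largest. With Theorems 1 and 2, this gives all the zero-cost statements.

For the lower bound in (a), choose $a'\in(\kappa(f),a)$ with $a'<\kappa(f)+\eta/2$. Claim 1 and Lemma 4(b) give a cost of at least $c\Lambda^{2(a-a')}$ for infinitely many $T$. For the lower bound in (b), use Claim 2 with $(1-\eta)c_f<\gamma<c_f$, and again apply Lemma 4(b).

The upper bound in (b) uses multilevel Monte Carlo (Giles, 2008). Extend $f$ to a Lipschitz function on $[0,1]$, and fix an arm $k$. For level $\ell$, pick an agent uniformly at random and buy $2^\ell$ pulls. Let $\bar X_n$ be the mean of the first $n$ of them. Record
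$$Z_0=f(\bar X_1),\qquad Z_\ell=f(\bar X_{2^\ell})-f(\bar X_{2^{\ell-1}})\quad(\ell\ge1).$$
Then $\mathbb EZ_\ell^2\le C2^{-\ell}$ and $\big|\sum_{\ell\le L}\mathbb EZ_\ell-W_k\big|\le C2^{-L/2}$.

For a large constant $C'$, take $L=\lceil\log_2(C'/\Delta^2)\rceil$. Average $\lceil C'L2^{-\ell}\Delta^{-2}\rceil$ independent copies of each $Z_\ell$, and sum the averages over $\ell\le L$. By Chebyshev's inequality, the error is less than $\Delta/2$ with probability at least $1-\delta/K$. Doing this for all arms identifies the best one with probability at least $1-\delta$, using $O(L^2/\Delta^2)$ paid pulls. Since $\Delta\ge1/\Lambda$, we have $L=O(\log\Lambda)$. ∎
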